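# Who Gets to Lead a League

Claude

*Autonomous unpublished manuscript*

**Abstract.** We follow the leader through an unending season of the Ben-Naim–Hengartner league, where $N$ ranked teams meet random opponents and the underdog wins with a fixed probability $0<q<1/2$. For $1\ll n\le N/(\ln N)^{16}$, the team of rank $n$ leads at least once with probability asymptotic to $4h(\ln n)/n$. The constant $h$ does not depend on $q$ and satisfies $1/2\le h<3.6$. At the other extreme, the best team leads from the first day onward with probability $\exp[-\frac14(\ln N)^2-(\gamma+o(1))(\ln N)^{4/3}]$, where $\gamma=1.39\ldots$ is set by the first zero of the Airy function. On average there are asymptotically $2h(\ln N)^2$ distinct leaders, while the number of lead changes is linear in $N$. The proofs use a coupling with Brownian particles released from a half-line, and they correct two heuristic formulas for that system.

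## I. Introduction

A competition has one winner but usually many leaders. Growing networks and random graphs provide well-studied examples, and there the number of lead changes or of distinct leaders typically grows logarithmically with size [1,2].

Leagues are different because the competitors have fixed and unequal strengths. Ben-Naim and Hengartner [3] introduced a minimal model in which $N$ ranked teams meet random opponents and upsets occur with a fixed probability $q$. Using scaling arguments, they found that the best team needs about $N^2$ games per team to secure first place.

We ask what happens in the meantime. What is the chance that a given mediocre team ever tops the table? What is the chance that nobody but the best team does? Do frequent upsets give more teams a turn?

To leading order, the upset probability does not matter. Throughout, $0<q<1/2$ is fixed, $p=1-q$, and $\simeq$ means that the ratio tends to one. We prove four results.

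**A. Temporary leaders.** There is a constant $1/2\le h<3.6$, independent of $q$, such that the probability $\Pi_n$ that the team of rank $n$ ever leads obeys

$$\Pi_n\simeq 4h\,\frac{\ln n}{n}\qquad\text{as } n\to\infty\text{ with } n\le \frac{N}{(\ln N)^{16}}. \tag{1}$$

The average number of distinct leaders is $\simeq 2h(\ln N)^2$.

**B. Permanent leaders.** Let $T$ be the day from which the best team leads forever. For $t\ge1$ and $\Lambda=\ln(N^2/t)\to\infty$,

$$-\ln P(T\le t)=\frac{\Lambda^2}{16}+\left(\frac{3\omega}{2^{11/3}}+o(1)\right)\Lambda^{4/3}, \tag{2}$$

where $-\omega=-2.338\ldots$ is the largest zero of the Airy function.

**C. The champion.** If $N\to\infty$ and $(\ln N)^8\le t=o(N^2)$, the rank of the leader on day $t$, divided by

$$n_*=\frac{\sqrt{pq}}{p-q}\,\frac{N}{\sqrt{t\ln(N^2/t)}}, \tag{3}$$

converges in law to an exponential variable of mean one.

**D. Lead changes.** The average number of lead changes is $\simeq c_0\,pqN/(p-q)$, with the absolute constant $c_0$ given in (15).

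Results A and D settle the two counting problems posed at the end of Ref. [3]. Result C adds a logarithmic factor to the scale $N/\sqrt t$ proposed there, and shows that the scaling function is exponential.

The closest earlier work is Krapivsky's study of particles diffusing from the sites $0,-1,-2,\ldots$ [4]. We show that this system describes the league with time inverted. Ref. [4] argues heuristically that particle $n$ ever leads with probability $e^{-2}n^{-1}(\ln n)^{-1/2}$. It also takes from Ref. [5] the estimate $\exp[-\frac18(\ln s)^2]$ for the probability that the initial leader survives until time $s$. For Brownian particles we prove that the correct laws are (1), and (2) with $\Lambda=\ln s$. The leading term of (2) is consistent with the survival exponent $\simeq\frac14\ln K$ against $K$ pursuers, proved by Li and Shao [6].

The local limit at the top of the table is the Brown–Resnick process [7], studied further in Refs. [8,9]. We use the double-sum method of Pickands [10]. Airy corrections for diffusion near a curved boundary are familiar from Ref. [11].

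## II. League dynamics

There is an even number $N$ of teams, ranked from $0$ (the best) to $N-1$. Each day they are paired by an independent uniformly random perfect matching, and each favorite wins independently with probability $p$. Let $w_n(t)$ be the number of wins of team $n$ after day $t$.

The leader $\ell_0$ is chosen uniformly. A leader stays in place until some team has strictly more wins, and is then replaced by a uniformly chosen team with the most wins. The leader after day $t$ is $\ell_t$.

Put $\sigma=\sqrt{pq}$ and $\epsilon=(p-q)/(N-1)$, so that team $n$ wins each game with probability $p-\epsilon n$. Positive constants $c,C$ may depend on $q$ and change from line to line.

Let $X$ be a random walk from the origin whose steps have mean $-\mu<0$ and lie in an interval of length two. By Hoeffding's lemma, $e^{\mu X_u+\mu^2u/2}$ and $e^{2\mu X_u}$ are supermartingales. Hence

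$$P(X_u\ge0\text{ for some }u\ge t)\le e^{-\mu^2t/2},\qquad P(\sup X\ge y)\le e^{-2\mu y}. \tag{4}$$

In particular, (4) applies to $w_n-w_0$ with $\mu=\epsilon n$.

The records of different teams are correlated. To separate them, take independent Bernoulli($p$) variables $\xi_{n,t}$, and let a favorite $n$ win on day $t$ exactly when $\xi_{n,t}=1$. The walks $S_n(t)=\sum_{u\le t}\xi_{n,u}$ are independent, and $w_0=S_0$. The difference $w_n(t)-S_n(t)$ is a sum of $t$ independent terms in $[-1,1]$. Each term vanishes unless $n$ is the underdog, so it has mean $-\epsilon n$ and variance at most $n/(N-1)$.

The Komlós–Major–Tusnády theorem [12] supplies independent standard Brownian motions $\beta_n$ such that, for all $t,y>0$,

$$P\Big(\sup_{u\le t}|S_n(\lfloor u\rfloor)-pu-\sigma\beta_n(u)|>C\ln(t+2)+y\Big)\le Ce^{-cy}. \tag{5}$$

Add independent copies $\beta_n$ for $n\ge N$, and invert time:

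$$s=s(t)=\frac{\sigma^2}{\epsilon^2t},\qquad B_n(s)=\frac{\sigma\beta_n(t)}{\epsilon t},\qquad Y_n(s)=B_n(s)-n .$$

The $B_n$ are independent standard Brownian motions, so the $Y_n$ are particles released from $0,-1,-2,\ldots$. With $\varphi$ the standard normal density, define $a(s)$ and $\lambda(s)$ by

$$s=2\pi a^4e^{a^2},\qquad \lambda=\frac a{\sqrt s}=\frac{\varphi(a)}a .$$

The function $\lambda$ is decreasing, and $a^2\simeq\ln s\simeq2\ln(1/\lambda)$ as $s\to\infty$. For a set of times $J$ and $|\eta|\le1$, define the event

$$\mathcal A_n^\eta(J)=\Big\{Y_n(s)+\frac{\eta}{\lambda(s)}>\max_{k\ne n}Y_k(s)\ \text{ for some } s\in J\Big\}.$$

**Lemma 1.** *Fix $0<\eta\le1$. Let $t_0=\lceil(\ln N)^8\rceil$ and $M=N/(\ln N)^3$. Outside an event of probability $O(N^{-3})$, team $0$ leads from day $N^3$ on, and for all $n\le M$ and real $t\in[t_0,N^3]$,*

$$\mathcal A_n^{-\eta}(\{s(t)\})\ \Longrightarrow\ \ell_{\lfloor t\rfloor}=n\ \Longrightarrow\ \mathcal A_n^{\eta}(\{s(t)\}).$$

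*Proof.* The first claim follows from (4). By (5) and Bernstein's inequality, outside an event of probability $O(N^{-3})$,

$$|w_n(\lfloor t\rfloor)-pt-\epsilon tY_n(s)|\le C\sqrt t/\ln N$$

for all $n\le M$ and $t\in[t_0,N^3]$. This error is $o(\epsilon t/\lambda)$, since $\epsilon t/\lambda=\sigma\sqrt t/a$ and $a\le C\sqrt{\ln N}$.

It remains to discard the indices $k>M$. By (4) and the reflection principle, the probability that any such team catches team $0$ on a day $t\ge t_0$, or that any such particle catches particle $0$ at a time $s\le s(t_0)$, is at most $CNe^{-c(\ln N)^2}$. ∎

## III. The top of the table

We first define $h$. Start independent Brownian motions from the points of a Poisson process of intensity $e^{-x}dx$, and let $Z(v)$ be their maximum at time $v$. For another independent Brownian motion $W$, put

$$H(m)=E\exp\sup_{0\le v\le m}\,[W(v)-Z(v)].$$

By the Mecke formula, $H(m)$ is the mean number of distinct leaders of the Poisson system during $[0,m]$. In particular $H(0)=1$.

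At time $v$ the positions again form a Poisson process with the original intensity, translated by $v/2$. The leader at the junction of two intervals is counted in both, so $H-1$ is subadditive. Therefore

$$h=\lim_{m\to\infty}\frac{H(m)}m=\inf_{m>0}\frac{H(m)-1}m \tag{6}$$

exists.

For a lower bound, note that $Ee^{-Z(v)}=e^{-v/2}$. Jensen's inequality and Girsanov's formula give

$$H(m)\ge E\sup_{v\le m}e^{W(v)-v/2}=1+E\sup_{v\le m}\,[W(v)+v/2]\ge1+m/2 .$$

For an upper bound, every new leader must catch the initial one. Conditioning on the initial maximum gives

$$H(m)-1\le\int_0^\infty e^{y}P\big(\sqrt2\sup_{v\le m}W(v)>y\big)\,dy .$$

At $m=1/2$ the right side equals $Ee^{|W(1)|}-1<1.8$. Thus $1/2\le h<3.6$.

Now divide the $s$ axis into *cells*, on each of which $\int\lambda^2ds=1$. A *block* consists of $m$ consecutive cells.

**Lemma 2.** *Fix $m$ and $\eta$. Let $J$ be a block starting at $s$, or $J=\{s\}$ if $m=0$, and let $\lambda=\lambda(s)$. As $s\to\infty$,*

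$$P(\mathcal A_n^\eta(J))\le\big(e^\eta H(m)+o(1)\big)\lambda e^{-\lambda n} \tag{7}$$

*uniformly in $n$, with equality when $\lambda n$ is bounded.*

*Proof.* Rescale by setting

$$x_k=\lambda Y_k(s)-a^2,\qquad W_k(v)=\lambda[B_k(s+v/\lambda^2)-B_k(s)].$$

The block becomes $0\le v\le m+o(1)$, and $\lambda$ changes across it by a factor $1+o(1)$. The density of $x_k$ is exactly

$$f_k(x)=\lambda e^{-\lambda k}e^{-x}\exp\left[-\frac{(x+\lambda k)^2}{2a^2}\right]. \tag{8}$$

Let $Z_n=\max_{k\ne n}(x_k+W_k)$ and $V_n=\sup(W_n-Z_n)$, the supremum being over the block. The event in (7) is $x_n>-V_n-\eta+o(1)$, and $x_n$ is independent of $V_n$. By (8), it suffices to show that, uniformly in $n$, the variable $V_n$ converges in law to $\sup_{v\le m}(W-Z)$ and has bounded exponential moments.

For the moments, let $F(y)=P(x_0>-y)$ and fix $y_0$. Then $F(y_0)/\lambda\to e^{y_0}$. Since $x_k$ is distributed as $x_0-\lambda k$, for $y\ge y_0$ we have

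$$\sum_{k\ne n}P(x_k>-y)\ge\Big(\frac{y-y_0}\lambda-1\Big)F(y_0).$$

Each $W_k$ stays above $-1$ on the block with probability at least $c_m>0$. Hence, for large $s$,

$$P(\inf Z_n<-y-1)\le C\exp\big[-c_me^{y_0}(y-y_0)/2\big]. \tag{9}$$

As $y_0$ is arbitrary, every exponential moment of $(-\inf Z_n)_+$ is eventually bounded. The same then holds for $(V_n)_+$.

For the convergence, (8) gives $\sum_{k\ne n}f_k(x)\to e^{-x}$, with the bounds $\sum_k f_k\le2e^{-x}$ and $f_k\le\lambda e^{-x}$. So for fixed $y$, the particles with $x_k>-y$ converge in total variation to the Poisson system restricted to $x>-y$. The expected number of other particles that reach $-y/2$ during the block is at most

$$2\int_{-\infty}^{-y}e^{-x}P\Big(\sup_{v\le m+1}W(v)>-\frac y2-x\Big)dx,$$

which vanishes as $y\to\infty$. Together with (9), this proves the convergence. ∎

Take $m=0$, apply Lemma 1, and let $\eta\to0$. For $t_0\le t=o(N^2)$ and bounded $\lambda n$, which implies $n\le M$, we obtain

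$$P(\ell_t=n)\simeq\lambda e^{-\lambda n},\qquad\lambda=\lambda(s(t)).$$

Since $1/\lambda\simeq n_*$, this proves result C. In a season of $N$ days, the typical rank of the champion is of order $\sqrt{N/\ln N}$.

## IV. Temporary leaders

We treat the particles first and then return to the league.

**Upper bound.** From the definitions,

$$\lambda^2ds=(2a^3+4a)\,da,\qquad d\ln\lambda=-(a+1/a)\,da .$$

Thus $\lambda$ decreases across a block by $(m+o(1))\lambda/[4\ln(1/\lambda)]$. Summing over consecutive blocks beyond a large time $s_0$ gives

$$\sum\lambda e^{-\lambda n}\le\frac{4+\delta}m\int_0^1\ln(1/\lambda)\,e^{-\lambda n}d\lambda\simeq\frac{4+\delta}m\,\frac{\ln n}n,$$

where $\delta\to0$ as $s_0\to\infty$. Before time $s_0$, the event $\mathcal A_n^\eta$ requires particle $n$ to come within $1/\lambda(s_0)$ of particle $0$. This has probability $o(1/n)$. Using (7) and letting $s_0\to\infty$ and then $m\to\infty$, we find

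$$P\big(\mathcal A_n^\eta((0,\infty))\big)\le(4he^\eta+o(1))\frac{\ln n}n. \tag{10}$$

**Lower bound.** Fix $K>1$ and let $J_K=\{s:1/K\le\lambda n\le K\}$. This interval contains $O_K(\ln n)$ cells. Over the blocks inside it,

$$\sum\lambda e^{-\lambda n}\simeq\frac4m\,(e^{-1/K}-e^{-K})\,\frac{\ln n}n .$$

We must bound the probability of leading in two different blocks. Take cells $i<j$ in $J_K$, starting at times $s<s'$, and write $a=a(s)$ and $\rho=\sqrt{s/s'}$. In the rescaled units of the respective cells, let $R,R'$ be the values of $\sup|W_n|$, and let $\zeta,\zeta'$ be the values of $(-\inf Z_n)_+$.

If $\mathcal A_n^\eta$ occurs in both cells then, because $a(s')\ge a$,

$$\frac{B_n(s)}{\sqrt s}>a-\frac{R+\zeta+2}a,\qquad\frac{B_n(s')}{\sqrt{s'}}>a-\frac{R'+\zeta'+2}a .$$

Let $\tilde B$ be $B_n(s')$ minus the increment of $B_n$ over cell $i$. That increment has size at most $R\sqrt s/a$. Consequently,

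$$G:=\frac{B_n(s)}{\sqrt s}+\frac{\tilde B}{\sqrt{s'}}>2a-\frac\Xi a,\qquad\Xi=2R+R'+\zeta+\zeta'+4 .$$

The variable $G$ is a centered Gaussian, independent of $\Xi$, with variance between $1$ and $2+2\rho$. The normal tail beyond $z-y$ is at most $e^{zy}\varphi(z)/z$ for $z>0$ and all real $y$. Taking $z=2a/\sqrt{\operatorname{Var}G}$ bounds the probability by

$$\lambda\,e^{-a^2(1-\rho)/4}\,Ee^{2\Xi}.$$

The last factor is bounded, by (9) and Hölder's inequality. Within $J_K$ the ratio $s'/s$ is bounded, so

$$j-i\le2a^2\ln(s'/s)\le C_Ka^2(1-\rho).$$

The two-cell probability is therefore at most $C_Kn^{-1}e^{-c_K(j-i)}$.

Summing over pairs of cells in different blocks gives $O_K(1/n)$ per block, uniformly in $m$. The total is $O_K(\ln n/(nm))$. Apply Bonferroni's inequality and Lemma 2, and let $m\to\infty$:

$$P(\mathcal A_n^\eta(J_K))\ge\big(4he^\eta(e^{-1/K}-e^{-K})-o(1)\big)\frac{\ln n}n. \tag{11}$$

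With $\eta=0$ and $K\to\infty$, (10) and (11) show that particle $n$ ever leads with probability $\simeq4h(\ln n)/n$.

**The opening days.** Lemma 1 does not cover days $t\le t_0$. For such a day, consider the best $I=\lfloor N/8t\rfloor$ teams. Revealing their opponents one at a time shows that the number of games among them is dominated by a Binomial$(It,1/6t)$ variable. So, except with probability $e^{-cI}$, at least $I/2$ of them have been favorites in every game.

Remove team $n$ and its opponents from this set. At least $I/3$ teams remain. Given the schedule, their records are independent Binomial$(t,p)$ variables. They are also independent of $w_n(t)$, which is stochastically no larger. New leaders are chosen uniformly among tied teams, so team $n$ takes the lead on day $t$ with probability at most $3/I+e^{-cI}$. Summing over days,

$$P(\text{team }n\text{ leads by day }t_0)\le C(\ln N)^{16}/N. \tag{12}$$

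For $n\le N/(\ln N)^{16}$, the bound (12) is $O(1/n)$. In this range $J_K$ corresponds to days of order $N^2/(n^2\ln n)$, which lie in $[t_0,N^3]$. Lemma 1, (10), (11) and (12) now give (1), upon letting $\eta\to0$ and $K\to\infty$.

**Counting the leaders.** Summing (1) over its range gives $(2h+o(1))(\ln N)^2$. By (4), the expected number of weaker teams that lead after day $(\ln N)^{34}$ tends to zero. It remains to bound the number of leaders before that day.

**Lemma 3.** *The average number of distinct leaders up to day $(\ln N)^{34}$ is $O(\ln N\ln\ln N)$.*

*Proof.* Let $C_0$ be large and take $C_0\ln N\le t\le(\ln N)^{34}$. Put $\varrho=\sqrt{t/\ln N}$ and $\Delta=t/\varrho$. By Hoeffding's inequality, the following event $\mathcal G$ has probability $1-O(N^{-17})$: every team $k$ has $|w_k(t)-(p-\epsilon k)t|\le3\Delta$, and has been the underdog at most $kt/(N-1)+3\Delta$ times.

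Let $d_k=\max_{j\ne k}w_j(t)-w_k(t)$, and let $\Gamma(d)$ be the mean number of teams with $d_k\le d$. Clearly $\Gamma(-1)\le1$. On $\mathcal G$, a team with $d_k\le\Delta$ has $\epsilon kt\le7\Delta$, and has therefore lost at least $qt-C\Delta$ games as the favorite.

Reversing one such loss multiplies the probability of the outcome by $p/q$ and lowers $d_k$ by at least one. Each resulting outcome arises from at most $w_k$ reversals. Hence, for integers $0\le d\le\Delta$,

$$\frac pq(qt-C\Delta)\,P(d_k\le d,\ \mathcal G)\le(pt+3\Delta)\,P(d_k\le d-1)+t\,P(\mathcal G^c).$$

Summing over $k$ gives $\Gamma(d)\le(1+C/\varrho)\Gamma(d-1)+O(N^{-16})$. Thus $\Gamma(d)\le Ce^{Cd/\varrho}$ in this range.

To lead during the next $\lceil\varrho^2\rceil$ days, a team must catch $\ell_t$. On $\mathcal G$ its drift relative to $\ell_t$ is at most $7/\varrho$. By Hoeffding's maximal inequality, it erases a deficit $d$ with probability at most $Ce^{-cd^2/\varrho^2}$. The mean number of leaders during these days is therefore at most

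$$C\sum_{i\ge0}e^{Ci-ci^2}+CNe^{-c(\ln N)^2}+O(N^{-16})=O(1).$$

Each such period multiplies $t$ by at least $1+1/\ln N$, so $O(\ln N\ln\ln N)$ periods suffice. The first $C_0\ln N$ days add at most one leader per day. ∎

This completes the proof of result A.

## V. Lead changes

The number of lead changes obeys an exact sum rule. The bookkeeping is the one used for follow-the-leader algorithms [13].

On any day, the largest number of wins increases by one in two mutually exclusive cases: the leader wins, or the leader is replaced. The first case has conditional probability $p-\epsilon\ell_{t-1}$. If $L(t)$ counts the lead changes up to day $t$, then

$$E\max_nw_n(t)=pt-\epsilon\sum_{u<t}E\ell_u+EL(t). \tag{13}$$

By (4), $E\max_nw_n(t)-pt\to0$ as $t\to\infty$. Hence, for every $N$,

$$EL(\infty)=\frac{p-q}{N-1}\sum_{t\ge0}E\ell_t. \tag{14}$$

Set $t=\lceil\tau\sigma^2/\epsilon^2\rceil$ with $\tau>0$ fixed. By Lemma 1, $\ell_t$ converges in law to the index $\nu(\tau)$ that maximizes $g_k-k\sqrt\tau$ over $k\ge0$, where the $g_k$ are independent standard normal variables.

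By (4), $P(\ell_t=k)\le e^{-\sigma^2k^2\tau/2}$. This gives $E\ell_t\to E\nu(\tau)$. It also bounds $E\ell_t$ by $C\tau^{-3/4}$ for $\tau\le1$, and by $Ce^{-c\tau}$ for $\tau\ge1$. The term $t=0$ contributes $O(1)$ to (14). Dominated convergence yields result D:

$$EL(\infty)\simeq c_0\,\frac{pq}{p-q}\,N,\qquad c_0=\int_0^\infty E\nu(\tau)\,d\tau\in(0,\infty). \tag{15}$$

So frequent upsets make the lead change hands more often, although to leading order they do not enlarge the set of teams that hold it.

## VI. Permanent leaders

To keep the lead, the best team must stay above a front set by all the others. Fix a day $t_1\ge1$ and put $\Lambda=\ln(N^2/t_1)$. We use logarithmic time:

$$r=\ln(N^2/t),\qquad U(r)=\beta_0(t)/\sqrt t .$$

Then $U$ is a stationary, reversible Ornstein–Uhlenbeck process with generator $\frac12\partial_x^2-\frac x2\partial_x$. We will show that, for our purposes, the front sits at $U^2=r+O(\ln\Lambda)$.

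**Lemma 4.** *Let $\mu(\alpha)=\alpha^2/8+2^{-5/3}\omega\,\alpha^{2/3}$.*

*(a) For $\alpha>0$, the time-one transition operator of $U$ killed below $\alpha$ has norm at most $e^{1/4-\mu(\alpha)}$ in $L^2(\varphi)$.*

*(b) As $\alpha\to\infty$, the process started at or above $\alpha+\alpha^{-1/3}$ stays above $\alpha$ for unit time, and ends above $\alpha+\alpha^{-1/3}$, with probability at least $\exp[-\mu(\alpha)-o(\alpha^{2/3})]$.*

*Proof.* The operator $-\frac12\partial_z^2+z/4$ on $(0,\infty)$, with Dirichlet boundary condition, has lowest eigenvalue $e_\infty=2^{-5/3}\omega$. Its lowest eigenvalue $e_R$ on $(0,R)$ tends to $e_\infty$ as $R\to\infty$.

(a) Conjugation by $e^{-x^2/4}$ turns the negative generator into $-\frac12\partial_x^2+x^2/8-1/4$. Use $x^2/8\ge\alpha^2/8+\alpha(x-\alpha)/4$ and substitute $z=\alpha^{1/3}(x-\alpha)$.

(b) By monotone coupling, we may start at $\alpha+\alpha^{-1/3}$. The law of $U$ has density

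$$\exp\Big[\frac{1+U(0)^2-U(1)^2}4-\frac18\int_0^1U^2dr\Big]$$

with respect to Brownian motion. Put $z=\alpha^{1/3}(U-\alpha)$, and speed up time so that its length is $\tau=\alpha^{2/3}$. Restrict to paths with $0<z<R$ that end in $[1,1+1/\tau]$, where $R>2$ is fixed.

For large $\alpha$, the density on these paths is at least $c\exp[-\alpha^2/8-\frac14\int_0^\tau z]$. By the Feynman–Kac formula and the eigenfunction expansion on $(0,R)$, the probability is at least $c_R\tau^{-1}\exp[-\alpha^2/8-e_R\tau]$. Now let $R\to\infty$. ∎

Let

$$\Phi(\Lambda)=\frac{\Lambda^2}{16}+\frac{3\omega}{2^{11/3}}\Lambda^{4/3}.$$

The sum of $\mu(\sqrt j)$ over $j\le\Lambda$ is $\Phi(\Lambda)+O(\Lambda)$. Three modifications change this sum by only $O(\Lambda\ln\Lambda)$: shifting $j$ by $O(\ln\Lambda)$, dropping the first $O(\sqrt\Lambda)$ terms, and dropping the last $O(\ln\Lambda)$ terms.

We also record a consequence of (5), applied on dyadic intervals. Except with probability $e^{-\Lambda^3}$,

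$$|w_0(\lfloor t\rfloor)-pt-\sigma\beta_0(t)|\le\sqrt t/\Lambda\qquad\text{for all }t\ge\Lambda^{20}. \tag{16}$$

**Upper bound.** Consider the range $\sqrt\Lambda\le r\le\Lambda-20\ln\Lambda$, in which $t\ge t_1\Lambda^{20}$. Cover it by $O(\Lambda^2)$ windows $[t,(1+1/\Lambda)t]$. For each window, evaluate at its left end

$$I=\lfloor e^{r/2}/\Lambda\rfloor,\qquad x=\sqrt{r-10\ln\Lambda}.$$

By day $2t$, a team $k<I$ has been the underdog at most $4\sqrt t/\Lambda$ times on average. By Chernoff's bound, except with probability $Ie^{-c\Lambda^9}$, all these teams satisfy $w_k\ge S_k-8\sqrt t/\Lambda$ throughout the window.

Since $x^3/\sqrt t\to0$, Cramér's moderate deviation theorem says that the tail of $S_k(t)$ at $pt+\sigma x\sqrt t$ is asymptotic to the Gaussian tail. Combining this with Kolmogorov's inequality, each $S_k(u)-pu$ stays above $\sigma\sqrt t\,(x-2/\sqrt\Lambda)$ throughout the window with probability at least $c\Lambda^{-1/2}e^{-x^2/2}$. These $I$ events are independent, so the probability that none occurs is at most $\exp(-c\Lambda^{7/2})$.

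Hence, except with probability $e^{-\Lambda^3}$, on every day of the range,

$$\max_kw_k(t)-pt\ge\sigma\sqrt t\,\big(\sqrt{r-10\ln\Lambda}-C/\sqrt\Lambda\big).$$

If $T\le t_1$, this maximum equals $w_0(t)$. Then (16) forces $U(r)\ge\sqrt{r-11\ln\Lambda}$ throughout the range. Multiplying the operator norms of Lemma 4(a) over unit intervals of $r$ gives

$$P(T\le t_1)\le\exp[-\Phi(\Lambda)+O(\Lambda\ln\Lambda)]+2e^{-\Lambda^3}. \tag{17}$$

**Lower bound.** We separate team $0$ from the others by a deterministic barrier. Let $t_2=\max(t_1,\Lambda^{20})$ and $t_3=\lfloor N^2/\Lambda\rfloor$. For a large constant $A$, put

$$b(t)=\begin{cases}\min(qt,\,3\sqrt{t\Lambda}),&t<t_2,\\ \sigma\sqrt{t\,(r+6\ln\Lambda)},&t_2\le t\le t_3,\\ AN-\epsilon t/2,&t>t_3.\end{cases}$$

The first piece is used only when $t_1<\Lambda^{20}$. In that case $\ln N\le\Lambda$, and we also require $\ell_0=0$, which costs a factor $1/N\ge e^{-\Lambda}$.

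Let $\mathcal E$ be the event that $w_0(t)\ge pt+b(t)$ on all pieces in use. Let $\mathcal O$ be the event that all other teams satisfy $w_k(t)\le pt+b(t)$ there, with strict inequality for $t\ge t_2$. Together these requirements imply $T\le t_1$.

Given the schedule and the variables $\xi_{k,t}$ with $k\ge1$, both events are increasing in the variables $\xi_{0,t}$. Moreover, $\mathcal E$ depends only on the latter. Harris's inequality [14] states that increasing events of independent variables are positively correlated. Thus

$$P(\mathcal E\cap\mathcal O)\ge P(\mathcal E)P(\mathcal O).$$

We claim that $P(\mathcal O)\ge1/2$. On the first piece, Hoeffding's inequality bounds the failure probability by $N\Lambda^{20}e^{-18\Lambda}$. On the third piece, (4) bounds it by $\sum_{k\ge1}e^{-(2k-1)\epsilon AN}$, which is below $1/4$ for large $A$.

On the second piece $b$ is increasing. Cover this piece by $O(\Lambda^2)$ windows as before, now with $x=\sqrt{r+6\ln\Lambda}$ and $\theta=x/(\sigma\sqrt t)\to0$. One game satisfies

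$$Ee^{\theta(w_k(1)-p)}\le\exp\big[\sigma^2\theta^2/2+C\theta^3-\theta\epsilon k/2\big].$$

By the corresponding exponential supermartingale, team $k$ reaches the barrier during the window with probability at most $C\exp[-x^2/2-\theta\epsilon kt/2]$. The sum over $k\ge1$ is at most

$$\frac{Ce^{-x^2/2}}{\theta\epsilon t}\le C\Lambda^{-3}.$$

The sum over windows tends to zero, which proves the claim.

By Harris's inequality again, we may estimate $\mathcal E$ separately on each piece and multiply. For fixed $y>0$, Stirling's formula gives

$$P\big(w_0(t)-pt\ge y\sqrt{t\Lambda}\big)\ge e^{-C_y\Lambda}\qquad\text{for }t\ge C_y\Lambda. \tag{18}$$

*First piece.* Let team $0$ win its first $C\Lambda$ games. On each of the remaining $O(\ln\Lambda)$ dyadic intervals $[t,2t]$, require $w_0(t)-pt\ge6\sqrt{t\Lambda}$, followed by a drop of at most $\sqrt{t\Lambda}$ in this centered record. By (18), Kolmogorov's inequality and Harris's inequality, the total probability is at least $e^{-C\Lambda\ln\Lambda}$.

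*Third piece.* By (18), $w_0(t_3)-pt_3\ge2AN$ with probability at least $e^{-C\Lambda}$. By (4), team $0$ then stays above the barrier forever with probability at least $1/2$.

*Second piece.* By (16), it suffices that $U(r)\ge\sqrt{r+7\ln\Lambda}$ for $\ln\Lambda\le r\le\Lambda$. Run $U$ in the direction of decreasing $r$, with barrier $\alpha_j=\sqrt{j+7\ln\Lambda}$ on $[j-1,j]$. Starting above $\alpha_j+\alpha_j^{-1/3}$ at $j=\lceil\Lambda\rceil$ has probability at least $e^{-C\Lambda}$. The barriers decrease, so Lemma 4(b) can be iterated. The resulting probability is at least $\exp[-\Phi(\Lambda)-o(\Lambda^{4/3})]$, which dwarfs the exceptional probability in (16).

Combining these estimates with (17) proves result B. At $t_1=1$ it gives the probability that the best team leads from start to finish:

$$P(T\le1)=\exp\Big[-\tfrac14(\ln N)^2-\big(3\cdot2^{-7/3}\omega+o(1)\big)(\ln N)^{4/3}\Big]. \tag{19}$$

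Finally, fix $s$, take $t_1=\lceil\sigma^2/(\epsilon^2s)\rceil$, and let $N\to\infty$. Almost surely, the first contact of particle $0$ with another particle is followed at once by an overtaking, and does not occur exactly at time $s$. Lemma 1, with $\eta\to0$, therefore shows that $P(T\le t_1)$ tends to the probability that particle $0$ leads throughout $[0,s]$. Here $\Lambda=\ln s+O(1)$, and the error in (2) is uniform in $N$. So that probability obeys (2) with $\Lambda=\ln s$, as claimed in the Introduction.

## VII. Conclusions

We determined who leads a league with a fixed upset probability. In the range stated in (1), the team of rank $n$ gets a turn at the top with probability proportional to $(\ln n)/n$. On average, of order $(\ln N)^2$ teams lead, and the lead changes of order $N$ times. The chance that the best team leads throughout is smaller than any power of $N$, and we found the first two terms of its logarithm. Neither these two terms nor the amplitude in (1) depends on the upset probability.

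The results are asymptotic and involve slowly varying logarithms. We have not tested them numerically at realistic league sizes. We have no closed form for $h$ or $c_0$, and the restriction on $n$ in (1) is probably not optimal.

Other questions concern the order in which leaders appear. Examples are the rank of the last team to be overtaken by the best one, and the number of times a deposed leader returns.
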